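# Minimax Limits of the ICIMI Generalization Bound in Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the average of $n$ scalar Gaussian samples, the individually conditional individual mutual information (ICIMI) bound of Zhou, Tian and Liu has order $1/\sqrt n$, while the generalization error has order $1/n$. We determine how small any learner can make this bound. Consider $N(\mu,I_d)$ data, the squared loss, and learners with worst-case mean squared error at most $d/m$, where $1\le m\le n$. Up to universal constants, the least worst-case value of the bound, in its strongest form, is $\frac dn(1+\min\{\sqrt m,m/\sqrt d\})$. In fixed dimension it therefore certifies an excess risk of order $n^{-2/3}$ and no better. For $d=1$ and $m$ proportional to $n$, we find the exact leading constant. We also show that recentering the loss, which repairs the scalar example, leaves a polynomial gap on an anisotropic Gaussian problem of dimension $O(n^2)$.

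## I. Introduction

Information-theoretic bounds control the generalization error by the dependence between the learner's output and its training data [2], [3]. Bu et al. [4] measured this dependence one sample at a time, which gives the individual mutual information (IMI) bound. Steinke and Zakynthinou [5] measured it conditionally on a table of sample pairs. Haghifam et al. [6] combined the two ideas into the conditional individual mutual information (CIMI) bound. Zhou, Tian and Liu [1] then conditioned on a single pair and obtained the ICIMI bound, found independently for bounded losses in [7].

The test case in [1] is the average of $n$ unit-variance Gaussian samples. There the CIMI bound does not vanish, the IMI bound is asymptotically $\sqrt{2/n}$, and the ICIMI bound gives $2/\sqrt{\pi n}$. The true error is $2/n$. This calculation concerns one learner in one dimension. It leaves open whether the gap is due to the learner or to the bound. Moreover, as noted in [1], comparing the information terms does not order the bounds, because their cumulant generating functions differ.

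In this work, we optimize the ICIMI bound for Gaussian mean estimation over all learners of a given worst-case accuracy. We keep its sample-conditioned form and its exact cumulant generating function. There are three results.

1. For isotropic data, we find the optimal order for every sample size, dimension and accuracy (Theorem 3). The ICIMI bound can certify the minimax excess risk $d/n$, up to a constant, exactly when $d=\Omega(n^2)$. The IMI bound certifies only $dn^{-2/3}$ in every dimension.
2. In dimension one, we find the optimal constant at every fixed statistical efficiency (Theorem 4). The constant $2/\sqrt\pi$ of [1] is optimal for asymptotically minimax learners. At any lower efficiency, a nonlinear estimator improves on the noisy average.
3. Subtracting the loss of the population minimizer is known to restore the rate $1/n$ in the scalar example [8]. We give an anisotropic problem, of dimension $O(n^2)$, on which the worst-case ICIMI bound is $\Omega(1/\sqrt n)$ for every rate-optimal learner and every recentering (Theorem 5).

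The first result rests on a version of the fingerprinting lemma that uses a determinant in place of a trace, and on a Bessel-type inequality for sums of square roots of information. Together they give lower bounds with no logarithmic loss and no restriction on the dimension.

## II. Preliminary

Throughout, $n\ge2$ and information is in nats. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The samples $Z_1,\dots,Z_n$ are i.i.d. from $\xi=N(\mu,I_d)$, and $\ell(w,z)=|w-z|^2$. A learner is any kernel $P_{W|Z_{[n]}}$ into $\mathbb R^d$ with finite mean squared error at every $\mu$. It may be randomized and may depend on the order of the samples. For real $m\in[1,n]$, let $\mathcal A_m$ be the set of learners with
$$\sup_\mu\mathbb E|W-\mu|^2\le d/m .$$
The minimax risk is $d/n$, so $m$ is an effective sample size.

Write $X_i=Z_i-\mu$, $V=W-\mu$ and $S=\sum_iX_i$. With $L_\xi$ and $L_{Z_{[n]}}$ the population and empirical losses,
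$$\mathrm{gen}(\mu)=\mathbb E[L_\xi(W)-L_{Z_{[n]}}(W)]=\tfrac2n\mathbb E\langle V,S\rangle=\tfrac2n\operatorname{div}_\mu\mathbb E_\mu W .$$
For a learner in $\mathcal A_m$, the smooth field $\mathbb E_\mu W-\mu$ is bounded. The divergence theorem on large balls then gives
$$\sup_\mu\mathbb E\langle V,S\rangle\ge d,\qquad \sup_\mu\mathrm{gen}(\mu)\ge 2d/n.\tag{1}$$

In the construction of [5], the $2n$ variables $Z_i^+,Z_i^-$ are i.i.d. from $\xi$, the $R_i$ are independent uniform signs, and $Z_i=Z_i^{R_i}$. Put $X_i^\pm=Z_i^\pm-\mu$ and
$$\Delta_i=\ell(W,Z_i^-)-\ell(W,Z_i^+)=|X_i^-|^2-|X_i^+|^2+2\langle V,X_i^+-X_i^-\rangle .\tag{2}$$
The sample-conditioned information $I_{Z_i^\pm}(W;R_i)$ is the mutual information under the conditional law given $Z_i^\pm$. Conditioning on $(x,x')$ will mean conditioning on $X_i^+=x$ and $X_i^-=x'$. Finally, $X,X'$ denote independent copies of $X_1$.

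## III. Review of Related Results

### A. Individual-sample bounds

**Theorem 1 (IMI bound [4]).** *Let $\psi$ be the centered cumulant generating function of $-\ell(W,Z)$ under $P_W\otimes\xi$. Then*
$$\mathrm{gen}(\mu)\le\mathrm{IMI}(\mu):=\frac1n\sum_i\inf_{\lambda>0}\frac{I(W;Z_i)+\psi(\lambda)}\lambda .$$

In the ICIMI bound, the decoupled variable is $\Delta_i$ times an independent sign. Its sample-conditioned cumulant generating function is therefore $\Psi_i(\lambda)=\ln\mathbb E[\cosh(\lambda\Delta_i)\mid Z_i^\pm]$.

**Theorem 2 (ICIMI bound [1, Theorem 5]).** *For any integrable loss,*
$$\mathrm{gen}(\mu)\le\mathrm{ICIMI}(\mu):=\frac1n\sum_i\mathbb EB_i,\qquad B_i=\inf_{\lambda>0}\frac{I_{Z_i^\pm}(W;R_i)+\Psi_i(\lambda)}{\lambda}.$$

Taking the expectation inside the infimum gives the weaker, *averaged* form. Replacing $Z_i^\pm$ by the whole table $Z_{[n]}^\pm$ gives the strengthened CIMI bound of [1], denoted $\mathrm{CIMI}(\mu)$. We will also use $I(W;R_i|Z_i^\pm)\le I(W;Z_i)$ [1, Lemma 3].

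The rate $1/n$ for the scalar average was later recovered by changing the bound: by using the excess loss [8], by chaining [9], and by changing the reference distribution [10].

### B. Lower bounds

Haghifam et al. [11] showed that several information bounds fail for gradient descent on high-dimensional convex problems. Livni [12] proved mutual information lower bounds for all accurate learners, and [16] treats unconditional information in Gaussian mean estimation.

The closest work is that of Attias et al. [13]. They bound conditional information, including its individual-sample versions, from below for all accurate learners when $d\gtrsim n^2\log n$. Voitovych et al. [14] obtain tracing results in nearly linear dimension, and Yueksel [15] treats loss-difference information when $d\gtrsim n$. The arguments of [12]–[15] use fingerprinting [17], [18], of which (1) is a standard form; see also [19].

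These results concern information terms. They do not determine the bound in Theorem 2, which weights the information separately at each sample pair. Indeed, Theorem 3 shows that for $d\ge n^2$ the ICIMI bound has the correct order at the minimax accuracy. For isotropic data, its failure occurs in lower dimensions.

## IV. New Results

### A. A motivating example

**Example 1.** Let $W$ be the average of the first $k$ samples, where $2\le k\le n$. Its risk is $d/k$, and its generalization error is $2d/n$ for every $k$.

To evaluate the bound, suppose more generally that, given $(Z_i^\pm,R_i)$, the variable $\Delta_i$ is affine in independent Gaussian and Rademacher variables. If its conditional mean and variance are $a$ and $v$, the conditional mean of $\cosh(\lambda\Delta_i)$ is at most $e^{\lambda^2(a^2+v)/2}$. For both values of $R_i$ we have $a^2+v\le2\mathbb E[\Delta_i^2|Z_i^\pm]$. Hence
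$$\mathbb EB_i\le2\sqrt{I(W;R_i|Z_i^\pm)\,\mathbb E\Delta_i^2},\tag{3}$$
and the same holds for the averaged form.

In Example 1 the terms with $i>k$ vanish. For $i\le k$, (2) gives $\mathbb E\Delta_i^2\lesssim d+d^2/k^2$. The information is at most $\min\{\ln2,\frac d2\ln\frac k{k-1}\}\le\min\{1,d/k\}$. Thus
$$\mathrm{ICIMI}(\mu)\lesssim\frac dn\Big(1+\min\Big\{\sqrt k,\frac k{\sqrt d}\Big\}\Big).\tag{4}$$
Discarding samples improves the bound without changing the error that it bounds. We will show that no learner achieves a better trade-off, up to a constant.

### B. Three lemmas

Let $\rho_i=\mathbb E[R_i\mid W,Z_i^\pm]$ and $s_i=\mathbb E[\rho_i^2\mid Z_i^\pm]^{1/2}$.

**Lemma 1.** *For any loss, $B_i\ge s_i\,\mathbb E[|\Delta_i|\mid Z_i^\pm]$.*

*Proof.* Let $\kappa(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}$, the divergence of a sign with mean $t$ from a uniform sign. It is convex in $t^2$, so $I_{Z_i^\pm}(W;R_i)=\mathbb E[\kappa(\rho_i)|Z_i^\pm]\ge\kappa(s_i)$. It is also the Fenchel conjugate of $\ln\cosh$, so $\kappa(s_i)+\ln\cosh(\lambda\Delta_i)\ge\lambda s_i|\Delta_i|$. Take conditional expectations and apply Jensen's inequality to the logarithm. ∎

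The next lemma strengthens (1) by making the correlated statistic bounded and at most isotropic.

**Lemma 2 (Isotropic fingerprinting).** *For every learner in $\mathcal A_m$ and every $\delta\in(0,1]$, there are a mean $\mu$ and a function $U=u(W)\in\mathbb R^d$ such that, under $\mu$,*
$$|U|\le\frac{\sqrt d}\delta,\qquad\mathbb EUU^\top\preceq I,\qquad\sum_i\mathbb E\langle U,X_i\rangle\ge\frac{d\sqrt m}{(1+\delta)^3}.$$

We will repeatedly use Bessel's inequality: for independent $Y_i$ and square-integrable $G$,
$$\sum_i\mathbb E\big|\mathbb E[G|Y_i]-\mathbb EG\big|^2\le\mathbb E|G-\mathbb EG|^2.\tag{5}$$
The third lemma is a first-moment counterpart.

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be independent. Let $U\in\mathbb R^d$ and $r_1,\dots,r_n\in[-1,1]$ be arbitrary further random variables with $\mathbb EUU^\top\preceq I$. Put $K=\sum_i\mathbb E\sqrt{\mathbb E[r_i^2|Y_i]}$. Then*
$$\sum_i\mathbb E\big|\mathbb E[r_iU\mid Y_i]\big|\lesssim K+\sqrt{Kd}.$$

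Lemmas 2 and 3 are proved in Section IV-G.

### C. The minimax ICIMI bound

For a bound $\mathrm B$, define $\mathrm B^*(m)=\inf_{\mathcal A_m}\sup_\mu\mathrm B(\mu)$.

**Theorem 3.** *For $N(\mu,I_d)$ data, all $n\ge2$, $d\ge1$ and $1\le m\le n$,*
$$\mathrm{ICIMI}^*(m)\asymp\frac dn\Big(1+\min\Big\{\sqrt m,\frac m{\sqrt d}\Big\}\Big).$$
*The same holds for the averaged form.*

The main difficulty is that a learner could place its information on pairs with a small loss difference, where the bound charges little for it. We connect any two samples through a third that has a large loss difference with both.

*Proof.* The upper bound is (4) with $k=\max\{2,\lceil m\rceil\}$. It suffices to prove the lower bound for the sample-conditioned form.

There is a universal $c_0\in(0,1]$ such that
$$\mathbb P\big(\big||X-v|^2-t\big|<c_0\sqrt d\big)\le1/8\quad\text{for all }v\in\mathbb R^d,\ t\in\mathbb R.\tag{6}$$
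To see this, use Esseen's inequality [22], $\sup_t\mathbb P(|Y-t|\le h)\lesssim h\int_{-1/h}^{1/h}|\mathbb Ee^{\mathrm iuY}|\,du$. For $Y=|X-v|^2$ the integrand is at most $(1+4u^2)^{-d/4}\le(4du^2)^{-1/4}$. The right side is therefore $O((h/\sqrt d)^{1/2})$, which proves (6).

Set $\varepsilon=c_0/400$. If $m\le16\sqrt d/\varepsilon$, the theorem follows from (1). Otherwise, take $\mu$ and $U$ from Lemma 2 with $\delta=1$, and let $\beta=n\,\mathrm{ICIMI}(\mu)$.

*Step 1: removing influential indices.* Let $\bar v=\mathbb EV$, so that $|\bar v|\le\sqrt d$, and let $v_i(x)=\mathbb E[V|X_i=x]-\bar v$. Call $i$ *light* if $\mathbb E|v_i(X)|^2\le\varepsilon^2$. By (5), at most $d/(m\varepsilon^2)$ indices are not light. By Cauchy–Schwarz, they contribute at most $d\sqrt{d/m}/\varepsilon\le d\sqrt m/16$ to $\sum_i\mathbb E\langle U,X_i\rangle$. Hence
$$\sum_{i\text{ light}}\mathbb E\langle U,X_i\rangle\ge d\sqrt m/16.\tag{7}$$

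*Step 2: most partners give a large loss difference.* Put $\omega(x)=\sqrt d$ if $|x|\le20\sqrt d$, and $\omega(x)=|x|^2$ otherwise. Define
$$\mathcal G_i=\{(x,x'):\mathbb E[|\Delta_i|\mid x,x']\ge c_0\omega(x)/4\}.$$
We claim that $\mathbb P((x,X')\in\mathcal G_i)\ge3/4$ for every light $i$ and every $x$. Restricting to $R_i=-1$ and using Jensen's inequality,
$$\mathbb E[|\Delta_i|\mid x,x']\ge\tfrac12\Big||x'-\bar v|^2-|x-\bar v|^2+2\langle v_i(x'),x-x'\rangle\Big|.\tag{8}$$
By Markov's inequality and (6), with probability at least $3/4$ the point $x'=X'$ satisfies
$$|x'|\le4\sqrt d,\qquad|v_i(x')|\le4\varepsilon,\qquad\big||x'-\bar v|^2-|x-\bar v|^2\big|\ge c_0\sqrt d .$$
If $|x|\le20\sqrt d$, the right side of (8) is then at least $\frac12(c_0-192\varepsilon)\sqrt d\ge c_0\sqrt d/4$. If $|x|>20\sqrt d$, it is at least $\frac12(0.95^2-0.25^2-\varepsilon)|x|^2\ge|x|^2/4$. This proves the claim.

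Let $1_i$ be the indicator that $i$ is light and $(X_i^+,X_i^-)\in\mathcal G_i$. Lemma 1 gives
$$\sum_i\mathbb E[1_is_i\,\omega(X_i^+)]\lesssim\beta,\qquad K:=\sum_i\mathbb E[1_is_i]\lesssim\beta/\sqrt d.\tag{9}$$

*Step 3: passing through a common partner.* For light $i$, let $\phi_i(x)=\mathbb E[U|X_i=x]$ and
$$\chi_i(x)=\mathbb E\big[\mathbf 1\{(x,X')\in\mathcal G_i\}\,|\phi_i(x)-\phi_i(X')|\big].$$
For any $x$ and $y$, both $(x,X')$ and $(y,X')$ lie in $\mathcal G_i$ with probability at least $1/2$. The triangle inequality gives $|\phi_i(x)-\phi_i(y)|\le2\chi_i(x)+2\chi_i(y)$.

Let $b_i=\mathbb E[1_i\rho_iU\mid Z_i^\pm]$. Since $\mathbb E[\rho_iU|x,x']=\frac12(\phi_i(x)-\phi_i(x'))$,
$$\mathbb E\langle U,X_i\rangle=\mathbb E\langle\phi_i(X)-\phi_i(X'),X\rangle\le2\mathbb E[(|X|+\sqrt d)\chi_i(X)]=4\mathbb E[(|X_i^+|+\sqrt d)|b_i|].$$
Sum over light $i$ and split according to whether $|X_i^+|\le20\sqrt d$. By Lemma 3 with $Y_i=Z_i^\pm$ and $r_i=1_i\rho_i$, the first part is $O(\sqrt d(K+\sqrt{Kd}))$. On the second part, $|b_i|\le\sqrt d\,1_is_i$ and $(|X_i^+|+\sqrt d)\sqrt d\le\omega(X_i^+)$, so this part is $O(\beta)$. With (7) and (9),
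$$d\sqrt m\lesssim\beta+d^{3/4}\sqrt\beta .$$
Thus $\beta\gtrsim\min\{d\sqrt m,m\sqrt d\}$. Together with (1), this proves the theorem. ∎

### D. Comparison of the bounds

**Proposition 1.** *In the setting of Theorem 3, $\mathrm{IMI}^*(m)\asymp d\sqrt m/n$. If $m\le n/2$, then also $\mathrm{CIMI}^*(m)\lesssim\mathrm{ICIMI}^*(m)$.*

The proof is in the appendix; its IMI part is a routine fingerprinting argument. Both comparisons made in [1] for the scalar average change in this setting. The constant-factor gain of ICIMI over IMI becomes a factor of order $\sqrt m$ when $d\ge m^2$. The order-wise gain over CIMI disappears once the risk is allowed to double.

A generalization bound is typically added to the training loss to guarantee a small population loss. The best excess risk that $\mathrm B$ can certify in this way is
$$\mathrm{Cert}(\mathrm B)=\inf_{\text{learners}}\sup_\mu\big\{\mathbb EL_{Z_{[n]}}(W)+\mathrm B(\mu)-L_\xi(\mu)\big\}.$$

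**Corollary 1.** *For $N(\mu,I_d)$ data, the certified excess risks have the orders in Table I.*

**Table I. Certified excess risk, up to universal constants**

| | $d\le n^{2/3}$ | $n^{2/3}\le d\le n^2$ | $d\ge n^2$ |
|---|---|---|---|
| IMI | $dn^{-2/3}$ | $dn^{-2/3}$ | $dn^{-2/3}$ |
| ICIMI | $dn^{-2/3}$ | $d^{3/4}n^{-1/2}$ | $d/n$ |
| Minimax risk | $d/n$ | $d/n$ | $d/n$ |

*Proof.* The expression in braces equals $\mathbb E|V|^2-\mathrm{gen}+\mathrm B$. Let $a$ be its supremum for a given learner. Since $\mathrm B\ge\mathrm{gen}$, we have $\mathbb E|V|^2\le a$ for all $\mu$, and so $a\ge d/n$. Then $\mathrm{gen}\le2\sqrt{ad/n}\le2a$, which gives $\mathrm B\le3a$.

If $a>d$, it exceeds every entry of the table. Otherwise the learner lies in $\mathcal A_m$ with $m=d/a$, and $4a\ge d/m+\mathrm B^*(m)$. Conversely, Example 1 attains the order of $d/m+\mathrm B^*(m)$ for both bounds. The minimum over $m$ is attained, up to a constant, at $m=n^{2/3}$ or at $m=\min\{n,d^{1/4}\sqrt n\}$. ∎

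### E. Revisiting the scalar example

Let $d=1$. For $\phi\in L^2(N(0,1))$ and $\theta\in(0,1]$, define
$$Q(\phi)=\tfrac12\mathbb E\big[|X^2-X'^2|\,|\phi(X)-\phi(X')|\big],$$
$$c(\theta)=\min\big\{Q(\phi):\ \mathbb E\phi(X)^2\le1,\ \mathbb E[X\phi(X)]\ge\sqrt\theta\big\}.$$
The minimum exists because $Q$ is convex and continuous and the feasible set is weakly compact. The problem resembles Hampel's choice of an optimal influence function [21], with $Q$ as the measure of sensitivity.

**Theorem 4.** *For $d=1$ and every fixed $\theta\in(0,1]$,*
$$\lim_{n\to\infty}\sqrt n\;\mathrm{ICIMI}^*(\theta n)=c(\theta).$$

The proof is in the appendix.

*Remark 1.* A feasible $\phi$ satisfies $\mathbb E(\phi(X)-X)^2\le2-2\sqrt\theta$. Hence $c(\theta)\to c(1)=2/\sqrt\pi$ as $\theta\to1$. No learner with worst-case risk $(1+o(1))/n$ can improve the constant in [1, Proposition 2] uniformly in $\mu$.

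*Remark 2.* The linear choice $\phi(x)=\sqrt\theta x$ corresponds to the noisy average and gives $2\sqrt{\theta/\pi}$. It is suboptimal for every $\theta<1$. Indeed, the derivative of $Q$ there in direction $f$ is $\mathbb E[f(X)g(X)]$, where $g(x)=\mathbb E[(x-X')|x+X'|]$. This $g$ grows quadratically, so $Q$ decreases along some $f$ orthogonal to $x$. For $\theta\le2/\pi$, the median-type choice $\phi(x)=\sqrt{\pi\theta/2}\,\operatorname{sign}x$ gives $c(\theta)\le\sqrt{2\theta/\pi}$, a gain of $\sqrt2$.

### F. Recentering the loss

Replacing $\ell(w,z)$ by $\ell(w,z)-b(z)$ does not change the generalization error, but it changes the bound. The choice $b(z)=\ell(\mu,z)$ is the excess loss used in [8]. Let $\mathrm{ICIMI}^\circ(\mu)$ be the infimum of the ICIMI bound over all integrable $b$, which may depend on $\mu$ and on the learner.

**Theorem 5.** *There is a universal $C$ such that the following holds for $d\ge Cn^2$ and $1\le m\le n$. Let the data be $N(\mu,\Sigma)$ in $\mathbb R^{1+d}$, with $\Sigma=\operatorname{diag}(1,I_d/d)$. Over learners with $\sup_\mu\mathbb E|W-\mu|^2\le2/m$,*
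$$\inf\,\sup_\mu\mathrm{ICIMI}^\circ(\mu)\asymp\frac1n\Big(1+\frac m{\sqrt n}\Big).$$
*Moreover, $\mathrm{Cert}(\mathrm{ICIMI}^\circ)\asymp n^{-3/4}$.*

Here the sample average has risk $2/n$ and generalization error $4/n$. The many small coordinates force the learner to reveal about $m$ samples. The first coordinate forces loss fluctuations of order $1/\sqrt n$ that no recentering removes. The bound multiplies these two effects. The proof is in the appendix.

### G. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $a^2=d/(\delta m)$, $t(v)=\sqrt{1+|v|^2/a^2}$ and $g(v)=a^2\nabla t(v)=v/t(v)$. Then
$$|g|^2=a^2(1-t^{-2}),\qquad Dg\succeq t^{-3}I.$$
Let $F(\mu)$ minimize the strictly convex, coercive function $\nu\mapsto\mathbb E_\mu t(W-\nu)$. We have
$$\mathbb E_\mu t(W-F(\mu))\le\mathbb E_\mu t(W-\mu)\le\sqrt{1+\delta}.\tag{10}$$
Since $|v|\le a\,t(v)$, it follows that $|F(\mu)-\mu|\le3a$.

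The map $(\mu,\nu)\mapsto\mathbb E_\mu g(W-\nu)$ is $C^1$ and vanishes exactly when $\nu=F(\mu)$. By the implicit function theorem, $F$ is $C^1$ and
$$J:=\mathbb E[g(W-F(\mu))S^\top]=\mathbb E[Dg(W-F(\mu))]\,DF(\mu).$$
By (10) and Jensen's inequality, the first factor on the right is $\succeq(1+\delta)^{-3/2}I$.

For $|y|\le L$, the map $\mu\mapsto y+\mu-F(\mu)$ sends the ball of radius $L+3a$ into itself. By Brouwer's theorem, the image of that ball under $F$ contains the ball of radius $L$. Comparing volumes and letting $L\to\infty$ gives $\sup_\mu|\det DF(\mu)|\ge1$. We can therefore fix $\mu$ with $|\det J|^{1/d}\ge(1+\delta)^{-5/2}$.

Put $G=g(W-F(\mu))$ and $\Lambda=\mathbb EGG^\top+(\delta/m)I$. By (10) and Jensen's inequality, $\mathbb E|G|^2\le a^2\delta=d/m$. Thus $(\det\Lambda)^{1/d}\le\operatorname{tr}\Lambda/d\le(1+\delta)/m$.

Choose an orthogonal $O$ such that $O\Lambda^{-1/2}J$ is symmetric and positive semidefinite, and set $U=O\Lambda^{-1/2}G$. Then $\mathbb EUU^\top\preceq I$ and $|U|^2\le ma^2/\delta=d/\delta^2$. Finally,
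$$\mathbb E\langle U,S\rangle=\operatorname{tr}(O\Lambda^{-1/2}J)\ge d\,|\det(\Lambda^{-1/2}J)|^{1/d}\ge\frac{d\sqrt m}{(1+\delta)^3}.\qquad∎$$

*Proof of Lemma 3.* We smooth $U$ by Gaussian noise, as in PAC-Bayes margin bounds [20], using a different noise level at each scale.

Assume $K>0$. In this proof, write $s_i=\mathbb E[r_i^2|Y_i]^{1/2}$. Let $e_i=e_i(Y_i)$ be a unit vector in the direction of $\mathbb E[r_iU|Y_i]$. Put
$$\tau=\max\{1,\sqrt{d/K}\},\qquad y_i=\langle U,e_i\rangle/\tau,\qquad f_s(y)=\min\{sy^2,|y|\}.$$
We have $|r_iy_i|\le r_i^2/s_i+f_{s_i}(y_i)$, with $0/0=0$. The sum in the lemma is therefore at most $\tau(K+\sum_i\mathbb Ef_{s_i}(y_i))$. Since $\tau K\le K+\sqrt{Kd}$, it suffices to show that $\sum_i\mathbb Ef_{s_i}(y_i)\lesssim K$.

Let $h_i(y)\in[0,1]$ be a nondecreasing function of $|y|$ that may also depend on $Y_i$. For $\sigma>0$, let $\hat U=U/\tau+\sigma N$, where $N$ is an independent standard Gaussian vector. Then
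$$I(\hat U;Y_{[n]})\le\frac{\mathbb E|U|^2}{2\tau^2\sigma^2}\le\frac K{2\sigma^2}.$$
For fixed $u$, independence gives $\ln\mathbb E\exp\sum_ih_i(\langle u,e_i\rangle)\le2\sum_i\mathbb Eh_i(\langle u,e_i\rangle)$. Also, $|\langle\hat U,e_i\rangle|\ge|y_i|$ with conditional probability at least $1/2$. Applying the Donsker–Varadhan inequality conditionally on $\hat U$ yields
$$\sum_i\mathbb Eh_i(y_i)\le\frac K{\sigma^2}+4\sum_i\mathbb Eh_i(\tilde y_i+\sigma\zeta).\tag{11}$$
Here $\tilde y_i=\langle\tilde U,e_i\rangle/\tau$ for an independent copy $\tilde U$ of $U$, and $\zeta$ is an independent $N(0,1)$ variable. Note that $\mathbb E[\tilde y_i^2|Y_i]\le1$.

Now use
$$f_s(y)\le\min\{sy^2,1\}+\int_1^\infty\mathbf 1\{f_s(y)>t\}\,dt .$$
By (11) with $\sigma=1$, the first terms contribute at most $9K$. For $t\ge1$, (11) with $\sigma=t^{3/4}$ gives
$$\sum_i\mathbb P(f_{s_i}(y_i)>t)\le Kt^{-3/2}+4\sum_i\Big[\mathbb P(4s_i\tilde y_i^2>t)+\mathbb P\big(f_{s_i}(2t^{3/4}\zeta)>t\big)\Big].$$
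The first two terms integrate to at most $2K+16K$. The last event implies $t<16\zeta^4$ and $1<4s_i\zeta^2\sqrt t$. Its indicator is thus at most $16s_i\zeta^4\mathbf 1\{t<16\zeta^4\}$, whose integral is at most $256s_i\zeta^8$. Summing the expectations gives $O(K)$. ∎

## V. Conclusion

We determined the minimax order of the ICIMI bound for isotropic Gaussian mean estimation, and its exact constant in dimension one at fixed efficiency. In fixed dimension, choosing the learner improves the certified rate from $n^{-1/2}$ to $n^{-2/3}$ and no further. Recentering the loss leaves a polynomial gap on a high-dimensional anisotropic problem. These lower bounds do not cover chained bounds [9], bounds that decompose the loss [10], or bounds that replace $W$ by the loss difference [23].

## Appendix

### Proof of Proposition 1

*IMI, upper bound.* In Example 1, the decoupled loss is $(1+1/k)\chi_d^2$, so $\psi(\lambda)\le4d\lambda^2$. Since $I(W;Z_i)\le d/k$ for $i\le k$, we get $\mathrm{IMI}\le4d\sqrt k/n$. Take $k=\max\{2,\lceil m\rceil\}$.

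*IMI, lower bound.* Let $t_i=\min\{1/2,\sqrt{I(W;Z_i)/d}\}$. The law $P_W\otimes N(\mu,(1-t_i)I)$ has divergence at most $dt_i^2\le I(W;Z_i)$ from $P_W\otimes\xi$, and its mean loss is smaller by $dt_i$. By the Donsker–Varadhan inequality, the $i$th term of the IMI bound is at least $dt_i$.

A law with mean $a$ has divergence at least $|a|^2/2$ from $N(0,I)$. Hence
$$\mathbb E\big|\mathbb E[X_i|W]\big|^2\le\min\{2I(W;Z_i),d\}\le4dt_i^2.$$
It follows that $\mathbb E\langle V,X_i\rangle\le2dt_i/\sqrt m$. By (1), $\sup_\mu\mathrm{IMI}(\mu)\ge d\sqrt m/(2n)$.

*CIMI.* Take $k=\lceil2m\rceil\le n$ and add independent $N(0,I/k)$ noise to the learner of Example 1. The risk is $2d/k\le d/m$. For $i\le k$, revealing the other signs gives
$$I(W;R_i|Z_{[n]}^\pm)\le\mathbb E|X_i^+-X_i^-|^2/(8k)=d/(4k).$$
This information is also at most $\ln2$, and it vanishes for $i>k$. Inequality (3) holds with $Z_{[n]}^\pm$ in place of $Z_i^\pm$, and still $\mathbb E\Delta_i^2\lesssim d+d^2/k^2$. So (4) holds for CIMI, and Theorem 3 finishes the proof. ∎

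### Proof of Theorem 4

*Lower bound.* Fix $\delta\in(0,1]$. For a learner in $\mathcal A_{\theta n}$, take $\mu$ and $U$ from Lemma 2. Put $\phi_i(x)=\mathbb E[U|X_i=x]-\mathbb EU$ and $\Phi=n^{-1/2}\sum_i\phi_i$. By Cauchy–Schwarz, (5) and Lemma 2,
$$\mathbb E\Phi(X)^2\le1,\qquad\mathbb E[X\Phi(X)]\ge\sqrt\theta(1+\delta)^{-3}.\tag{12}$$

Call $x$ *bad* for $i$ if $|\mathbb E[V|X_i=x]-\mathbb EV|>\delta$ or $\mathbb E[U^2|X_i=x]>1+\delta$. By (5) and Chebyshev's inequality, $\sum_i\mathbb P(X\text{ is bad for }i)\le2\delta^{-6}$. For large $n$ we also have $|\mathbb EV|\le\delta$. If neither $x$ nor $x'$ is bad, then
$$\mathbb E[|\Delta_i|\mid x,x']\ge w_\delta(x,x'):=\min\big\{\delta^{-1},(|x^2-x'^2|-4\delta|x-x'|)_+\big\},$$
$$\tfrac12|\phi_i(x)-\phi_i(x')|=\big|\mathbb E[\rho_iU|x,x']\big|\le s_i\sqrt{1+\delta}.$$
On such pairs, Lemma 1 gives $B_i\ge w_\delta|\phi_i(x)-\phi_i(x')|/(2\sqrt{1+\delta})$. On all other pairs, the right side is at most $\delta^{-2}$. Let $Q_\delta$ be $Q$ with weight $w_\delta$ in place of $|x^2-x'^2|$. Summing over $i$ and using the triangle inequality,
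$$\sqrt n\,\mathrm{ICIMI}(\mu)\ge\frac{Q_\delta(\Phi)}{\sqrt{1+\delta}}-\frac{4\delta^{-8}}{\sqrt n}.$$

Let $c_\delta$ be the minimum of $Q_\delta$ under (12). It remains to show that $\lim_{\delta\downarrow0}c_\delta\ge c(\theta)$; the limit exists by monotonicity. Along a sequence $\delta\downarrow0$, minimizers converge weakly to some $\phi$ that is feasible for $c(\theta)$. For fixed $\delta_0$, the functional $Q_{\delta_0}$ is weakly lower semicontinuous, and $Q_{\delta_0}\le Q_\delta$ when $\delta\le\delta_0$. Hence $Q_{\delta_0}(\phi)\le\lim c_\delta$. Letting $\delta_0\downarrow0$ gives $Q(\phi)\le\lim c_\delta$ by monotone convergence.

*Upper bound.* First let $\theta<1$. After centering and scaling down, a minimizer satisfies $\mathbb E\phi=0$ and $\mathbb E[X\phi]=\sqrt\theta$. It can be approximated in $L^2$ by functions $\sqrt\theta h$, where
$$h(x)=x+f(x),\quad f\in C_c^\infty,\quad\mathbb Ef(X)=\mathbb E[Xf(X)]=0,\quad\mathbb Eh(X)^2<1/\theta .$$
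Fix such an $h$, and fix $\tau>0$ with $v:=\mathbb Eh(X)^2+\tau<1/\theta$. With $\bar Z$ the sample average and $\zeta$ an independent $N(0,1)$ variable, let
$$W=\bar Z+\frac1n\sum_jf(Z_j-\bar Z)+\sqrt{\tau/n}\,\zeta .$$
This learner is symmetric and translation equivariant, so we may take $\mu=0$ and $i=1$. Below, $C$ may depend on $f$ and $\tau$.

Write $T=\sqrt nW=T_0+\sqrt\tau\zeta$. Since $\mathbb Ef'(X)=\mathbb E[Xf(X)]=0$, a Taylor expansion in $\bar Z$ gives $T_0-n^{-1/2}\sum_jh(X_j)\to0$ in $L^2$. Thus $n\mathbb EW^2\to v$, and the learner lies in $\mathcal A_{\theta n}$ for large $n$. Moreover,
$$\sqrt n\,\partial_jT_0=1+f'(X_j-\bar Z)-\frac1n\sum_lf'(X_l-\bar Z)\tag{13}$$
is uniformly bounded.

Let $T_0(x)$ denote $T_0$ with $X_1=x$, and put $a=\frac12(T_0(x)-T_0(x'))$. By (13), $|a|\le C|x-x'|/\sqrt n$ and $2\sqrt n\,a\to h(x)-h(x')$ in probability. Also, $T_0(x)$ converges in law to $N(0,v-\tau)$.

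Let $\gamma_v$ be the $N(0,v)$ density. Given $X_1=x$, the density of $T$ is $p_x(t)=\mathbb E\gamma_\tau(t-T_0(x))$. The preceding limits give, pointwise,
$$p_x\to\gamma_v,\qquad\sqrt n(p_x-p_{x'})\to-(h(x)-h(x'))\gamma_v' .$$
Given $(x,x')$, we have $\rho_1=\frac{p_x-p_{x'}}{p_x+p_{x'}}(T)$. By Scheffé's lemma, $\sqrt n\rho_1$ converges in law to a centered Gaussian of variance $(h(x)-h(x'))^2/(4v)$.

If the other training samples are also revealed, the posterior mean of $R_1$ is $\tanh(a(R_1a+\sqrt\tau\zeta)/\tau)$. Its magnitude is at most $|a|(1+|\zeta|)/\sqrt\tau$. By Jensen's inequality, $\mathbb E[\rho_1^4|x,x']\le C|x-x'|^4/n^2$. Since $t^2/2\le\kappa(t)\le\min\{t^2,t^2/2+t^4\}$, uniform integrability gives
$$nI_{x,x'}(W;R_1)\to\frac{(h(x)-h(x'))^2}{8v},\qquad nI_{x,x'}(W;R_1)\le C|x-x'|^2.\tag{14}$$

Given $(x,x',R_1)$, (13) shows that $T$ is a $C$-Lipschitz function of standard Gaussians, with mean at most $C(1+|x|+|x'|)$ in magnitude. Gaussian concentration and (2) give $\Psi_1(\lambda)\le\lambda^2q^2/2$, where
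$$q=|x^2-x'^2|+C|x-x'|(1+|x|+|x'|)/\sqrt n .$$
Hence $B_1\le q\sqrt{2I_{x,x'}(W;R_1)}$. By (14) and dominated convergence, $\limsup\sqrt n\,\mathrm{ICIMI}\le Q(h)/\sqrt v$. Let $v\uparrow1/\theta$, and then let $\sqrt\theta h$ tend to the minimizer.

For $\theta=1$, use $W=\bar Z$. The same bound on $\Psi_1$ holds, and $I_{x,x'}(W;R_1)\le(x-x')^2/(8(n-1))$. This gives $c(1)$. ∎

### Proof of Theorem 5

Write vectors as $(x_0,x_*)\in\mathbb R\times\mathbb R^d$.

*Upper bound.* Let $W_0$ average all $n$ first coordinates, and let $W_*$ average the remaining coordinates of the first $k=\lceil m\rceil$ samples. The risk is $1/n+1/k\le2/m$. With $b(z)=\ell(\mu,z)$, the loss difference is $2\langle V,X_i^+-X_i^-\rangle$. Its second moment is $O(1/n+\mathbf 1\{i\le k\}/k^2)$. The information is at most $1$ for $i\le k$ and at most $1/n$ otherwise. Now apply (3).

*Lower bound.* The argument for (1) gives $\sup_\mu\mathrm{gen}\ge2\operatorname{tr}\Sigma/n=4/n$. We may therefore assume $m\ge C_1\sqrt n$ for a large universal $C_1$. Let $h=1/(2\sqrt n)$ and $N=\lceil8/h\rceil$. We will choose $\mu_0$ from the grid $\{0,h,\dots,Nh\}$, which has at most $18\sqrt n$ points.

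*Step 1: choosing $\mu_*$.* This step follows the tracing arguments of [13], [18]. Fix a grid point and draw $\mu_*\sim N(0,\lambda^2I)$. Given the data and $W$, the vector $\bar X_*=\bar Z_*-\mu_*$ is Gaussian. Its covariance is at most $I/(nd)$, and its mean tends to zero in $L^2$ as $\lambda\to\infty$. Also $\mathbb E|W_*-\bar Z_*|^2\le6$ and
$$\langle V_*,S_*\rangle=n\langle W_*-\bar Z_*,\bar X_*\rangle+n|\bar X_*|^2 .$$
For large $\lambda$, it follows that
$$\mathbb E|\langle V_*,S_*\rangle-1|\le\sqrt{6n/d}+\sqrt{2/d}+o(1)\le4\sqrt{n/d}.$$
Summing over the grid, we can fix one $\mu_*$ such that, at every grid point, this expectation is at most $72n/\sqrt d\le1/20$.

The Gram matrix $\Gamma$ of the $X_{i*}$ satisfies $\mathbb E\|\Gamma-I\|_F^2\le2n^2/d$. Thus, with probability at least $1/2$,
$$\langle V_*,S_*\rangle\ge1/2,\qquad|V|^2\le20/m,\qquad\|\Gamma\|_{\rm op}\le2.$$
On this event, the terms $\langle V_*,X_{i*}\rangle$ that exceed $1/(4n)$ sum to at least $1/4$, and their squares sum to at most $40/m$. There are therefore at least $m/640$ of them. Define
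$$q_i(x,x')=\mathbb P\big(\langle V_*,x_*\rangle>1/(4n)\mid X_i=x'\big),\qquad p_i(x)=q_i(x,x).$$
The count above and Chebyshev's inequality give
$$\sum_i\mathbb Ep_i(X)\ge\frac m{1280},\qquad\sum_i\mathbb Eq_i(X,X')\le\frac{32n^3}{md}\le\frac{32m}{C_1^2}.\tag{15}$$
Furthermore, $\mathbb E[|\rho_i|\mid x,x']$ is the total variation distance between $P_{W|X_i=x}$ and $P_{W|X_i=x'}$. Hence $s_i(x,x')\ge p_i(x)-q_i(x,x')$.

*Step 2: choosing $\mu_0$.* Let $t_j$ be a median of $W_0$ when $\mu_0=jh$. The risk bound gives $|t_j-jh|\le2$, so $t_N-t_0\ge Nh/2$. Choose $j$ with $t_{j+1}-t_j\ge h/2$, and set $\mu_0=jh$. By Pinsker's inequality, the data laws at adjacent grid points are within $1/4$ in total variation. So both events $\{W_0\le t_j\}$ and $\{W_0\ge t_{j+1}\}$ have probability at least $1/4$.

Call $x$ *bad* for $i$ if either event has probability below $1/8$ given $X_i=x$. By (5), $\sum_i\mathbb P(X\text{ is bad for }i)\le32$.

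*Step 3: the recentered loss difference.* Fix an $x$ that is not bad for $i$, and let $W,W'$ be independent draws from $P_{W|X_i=x}$. The seminorm $\|y\|_x=\mathbb E|\langle W-W',y\rangle|$ is at least $h/64$ at the first basis vector. Let $\Delta_i^b(w)$ be the recentered loss difference at output $w$. For every $b$,
$$\mathbb E[|\Delta_i^b|\mid x,x']\ge\tfrac14\mathbb E|\Delta_i^b(W)-\Delta_i^b(W')|=\tfrac12\|x-x'\|_x .$$
For fixed $x'_*$, the triangle inequality confines the values $x_0'$ with $\|x-x'\|_x<h/128$ to an interval of length $1$. Such an interval has standard Gaussian measure below $1/2$. So the left side is at least $h/256$ for at least half of the $x'$. By Lemma 1 and (15), for $C_1$ large,
$$n\,\mathrm{ICIMI}^\circ(\mu)\ge\frac h{256}\Big[\frac12\Big(\frac m{1280}-32\Big)-\frac{32m}{C_1^2}\Big]\gtrsim\frac m{\sqrt n}.$$

Finally, the proof of Corollary 1 applies with $\operatorname{tr}\Sigma=2$ in place of $d$. It gives $\mathrm{Cert}(\mathrm{ICIMI}^\circ)\asymp\min_{1\le m\le n}(1/m+m/n^{3/2})\asymp n^{-3/4}$. ∎

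## References

[1] R. Zhou, C. Tian and T. Liu, "Individually conditional individual mutual information bound on generalization error," arXiv:2012.09922.

[2] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," AISTATS, 2016.

[3] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," NeurIPS, 2017.

[4] Y. Bu, S. Zou and V. V. Veeravalli, "Tightening mutual information based bounds on generalization error," arXiv:1901.04609.

[5] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," COLT, 2020.

[6] M. Haghifam, J. Negrea, A. Khisti, D. M. Roy and G. K. Dziugaite, "Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms," NeurIPS, 2020.

[7] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben and M. Skoglund, "On random subset generalization error bounds and the stochastic gradient Langevin dynamics algorithm," ITW, 2020.

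[8] X. Wu, J. H. Manton, U. Aickelin and J. Zhu, "Fast rate information-theoretic bounds on generalization errors," arXiv:2303.14658.

[9] R. Zhou, C. Tian and T. Liu, "Stochastic chaining and strengthened information-theoretic generalization bounds," ISIT, 2022.

[10] R. Zhou, C. Tian and T. Liu, "Exactly tight information-theoretic generalization error bound for the quadratic Gaussian problem," ISIT, 2023.

[11] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy and G. K. Dziugaite, "Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization," ALT, 2023.

[12] R. Livni, "Information theoretic lower bounds for information theoretic upper bounds," arXiv:2302.04925.

[13] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization and memorization," arXiv:2402.09327.

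[14] S. Voitovych et al., "On traceability in $\ell_p$ stochastic convex optimization," 2025.

[15] H. Yueksel, "An accuracy–information tradeoff for loss-difference conditional mutual information," arXiv:2610.09206.

[16] "Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities," arXiv:2612.46744.

[17] M. Bun, J. Ullman and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

[18] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[19] X. Lyu and K. Talwar, "Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis," arXiv:2412.14396.

[20] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," NeurIPS, 2002.

[21] F. R. Hampel, "The influence curve and its role in robust estimation," J. Amer. Statist. Assoc., 1974.

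[22] C.-G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1966.

[23] Z. Wang and Y. Mao, "Tighter information-theoretic generalization bounds from supersamples," ICML, 2023.
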